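\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{hypothesis}{Hypothesis}
\renewcommand{\thehypothesis}{H\arabic{hypothesis}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\supp}{\operatorname{supp}}

\title{An Elementary Proof of the Lyapunov Exponent Criterion for Stochastic Gradient Descent in Overparameterized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

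\begin{document}
\maketitle

\begin{abstract}
An overparameterized model has a whole manifold of global minima, and an optimizer with a fixed learning rate can typically converge to only some of them. Chemnitz and Engel proved that, for stochastic gradient descent (SGD), the sign of a Lyapunov exponent decides whether a regular minimum lies in the support of the limit. We give a short, self-contained proof of this theorem and of its counterpart for gradient descent. The difficult direction, instability of SGD, is reduced to counting the peaks of a discounted residual in two ways. The proof uses no spectral gap, Lyapunov function, stationary measure, invariant manifold or ergodic theorem for matrix products. It needs weaker regularity assumptions than the original and also applies to mini-batches.
\end{abstract}

\section{Introduction}

When a network has more parameters than training examples, many parameter vectors fit the data exactly. They can make very different predictions elsewhere, so it matters which of them training selects. Dynamical stability is one constraint on this selection \citep{WuMaE}: at a fixed learning rate, a global minimum may repel nearby iterates.

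For gradient descent (GD), stability is read off from one matrix, the Jacobian of the update. For stochastic gradient descent (SGD), the Jacobian depends on the example drawn, and the relevant quantity is the top Lyapunov exponent $\lambda(x^*)$ of a random matrix product. \citet{CE} showed that this linear quantity governs the nonlinear algorithm. A regular minimum $x^*$ belongs to the support of the limit of SGD if $\lambda(x^*)<0$, and does not if $\lambda(x^*)>0$.

The second implication is the hard one. A positive exponent says only that the linearization at $x^*$ expands some direction. The theorem must exclude convergence of the nonlinear iteration, however slow, to any of the uncountably many minima near $x^*$. The purpose of this paper is to show that elementary probability is enough for this.

\subsection{Contributions}

We prove both main theorems of \citet{CE} in full (Theorems \ref{thm:GD} and \ref{thm:SGD} below), without using any of their lemmas. The simplifications are as follows.
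\begin{itemize}
\item We prove instability of SGD by a counting argument (Section \ref{sec:sgdunstable}). Fix $1<\rho<e^{\lambda(x^*)}$, and call a time a \emph{peak} if, for every $m$, the residual $m$ steps later is at most $\rho^m$ times as large. Along a trajectory trapped near $x^*$, at least a fixed proportion of all times are peaks. But close to $x^*$, the conditional probability of a peak is arbitrarily small. So trapping has probability zero.
\item This argument needs only one qualitative fact about the matrix product: for each nonzero vector, growth is almost surely not $O(\rho^n)$. We derive it directly from the rank-one form of the SGD update (Section \ref{sec:linear}).
\item The vector of residuals replaces a chart for the manifold of minima. One argument then covers the stable case for both algorithms, and one inequality covers the unstable case for GD.
\end{itemize}
Beyond calculus and linear algebra, we use only the strong law of large numbers, Fatou's lemma, dominated convergence and Fubini's theorem. As by-products, the stable case needs no regularity assumption, one of the two exceptional gradient norms in the unstable case disappears, and the result extends to mini-batches (Theorem \ref{thm:batch}).

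\subsection{Related Literature}

The closest work is \citet{CE}; see also the survey by \citet{CEKK}. For SGD, their instability proof shows that the Jacobians generate a contracting, strongly irreducible semigroup and invokes the spectral gap theorem of \citet{LePage} on a H\"older space. Analytic perturbation theory then yields a Lyapunov function in the manner of \citet{BS}, which is transferred to the nonlinear system. For GD they use a center-stable manifold theorem. All of these steps are dispensed with here. We keep three of their ideas: measuring linearization errors against the distance to the manifold, applying the law of large numbers to blocks of steps in the stable case, and proving escape of SGD for each fixed initial point.

We know of no other written proof of the SGD theorem, but existing theory offers a second route. For irreducible products, every nonzero vector grows at the top exponent \citep{FK,Hennion}. A positive exponent then gives uniform expansion on average \citep[Theorem A and Corollary II]{BNM}, and repulsion on average gives a Lyapunov function for an iterate \citep[Section 5]{BM}. That route avoids the spectral gap, but its main step rests on the ergodic theory of stationary measures on projective space. Our Lemma \ref{lem:growth} is a weak form of the Furstenberg--Kifer theorem, asserting neither a limit nor an estimate in expectation. It can be proved in a few lines, and counting peaks is what makes it sufficient.

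The deterministic lower bound on the number of peaks is the lemma of \citet{Pliss}, which we reprove by the rising sun argument of \citet{Riesz}. Pliss's lemma is a standard source of hyperbolic times, also for random maps \citep{AA}. Our inequality for GD is the cone estimate familiar from the Hadamard--Perron theorem \citep[Section 6.2]{KH}, and pulling back a local null set is the usual scheme for saddle avoidance \citep{Lee}. Following the residuals in place of the parameters is customary in work on the neural tangent kernel \citep{NTK}. Lyapunov exponents of stochastic optimizers at saddle points are studied by \citet{Ziyin} and \citet{CLL}.

\subsection{Organization of the Paper}

Section \ref{sec:setting} recalls the setting of \citet{CE} and states the results. Section \ref{sec:proofs} contains the proofs, beginning with an overview in Section \ref{sec:overview}.

\section{Setting and Main Result}\label{sec:setting}

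\subsection{Network Model}

Let $\mathfrak F:\R^D\times\R^d\to\R$ be a network, and let $(y_i,z_i)\in\R^d\times\R$, $i\in[N]=\{1,\dots,N\}$, be training data, with $D>N$. The loss $\ell:\R^2\to[0,\infty)$ vanishes exactly on the diagonal and satisfies $\partial_1\ell(z,z)=0$ and $\partial_1^2\ell(z,z)=1$. We assume that $\mathfrak F$ and $\ell$ are $C^2$ in their first arguments. Put
\[
\cL_i(x)=\ell(\mathfrak F(x,y_i),z_i),\qquad
\cL=\frac1N\sum_{i=1}^N\cL_i,\qquad
\cM=\{x\in\R^D:\cL(x)=0\}.
\]
Thus $\cM$ is the common zero set of the residuals $r_i(x)=\mathfrak F(x,y_i)-z_i$.

\subsection{Learning Algorithms}

Fix a learning rate $\eta>0$ and define
\[
\cG(x)=x-\eta\nabla\cL(x),\qquad \cG_i(x)=x-\eta\nabla\cL_i(x).
\]
Both algorithms start from a random point $X_0$ with law $\nu$ and proceed by
\[
X_{n+1}^{\mathrm{GD}}=\cG(X_n^{\mathrm{GD}}),\qquad
X_{n+1}^{\mathrm{SGD}}=\cG_{\xi_{n+1}}(X_n^{\mathrm{SGD}}).
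\]
The indices $\xi_1,\xi_2,\dots$ are uniform on $[N]$, and independent of each other and of $X_0$. For either algorithm, let $X_{\lim}=\lim_n X_n$ when this limit exists and lies in $\cM$, and let $X_{\lim}=\emptyset$ otherwise. The set $\supp(X_{\lim})$ consists of the points of $\cM$ all of whose relatively open neighborhoods $U\subseteq\cM$ satisfy $\PP(X_{\lim}\in U)>0$.

\subsection{Linear Stability}

Fix $x^*\in\cM$, and write $g_i=\nabla_x\mathfrak F(x^*,y_i)$ and $\cN=\operatorname{span}\{g_1,\dots,g_N\}$. The Jacobians of the updates at $x^*$ are
\[
J_i=\cG_i'(x^*)=I-\eta g_ig_i^t,\qquad J=\cG'(x^*)=\frac1N\sum_{i=1}^N J_i.
\]
They are symmetric and map $\cN$ into itself. The stability exponents of GD and SGD are
\begin{equation}\label{eq:exponents}
\mu(x^*)=\log\big\|J|_{\cN}\big\|,\qquad
\lambda(x^*)=\inf_{n\ge1}\frac1n\,\EE\log\big\|J_{\xi_n}\cdots J_{\xi_1}|_{\cN}\big\|.
\end{equation}
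Norms are Euclidean norms and the induced operator norms, so $\|J|_{\cN}\|$ is the spectral radius of $J|_{\cN}$. Both exponents may equal $-\infty$.

\subsection{Main Result}

The standing hypotheses are those of \citet{CE}.

\begin{hypothesis}\label{H1}
At every $x\in\cM$, the $N$ gradients $\nabla_x\mathfrak F(x,y_i)$ are linearly independent.
\end{hypothesis}
\begin{hypothesis}\label{H2}
The law $\nu$ has the same null sets as Lebesgue measure.
\end{hypothesis}
\begin{hypothesis}\label{H3}
Under each of $\cG,\cG_1,\dots,\cG_N$, preimages of Lebesgue-null sets are Lebesgue-null.
\end{hypothesis}

\begin{maintheorem}\label{thm:GD}
Assume \ref{H1}--\ref{H3}. For every $x^*\in\cM$:
\begin{enumerate}
\item[(i)] $\mu(x^*)<0$ implies $x^*\in\supp(X_{\lim}^{\mathrm{GD}})$;
\item[(ii)] $\mu(x^*)>0$ implies $x^*\notin\supp(X_{\lim}^{\mathrm{GD}})$.
\end{enumerate}
\end{maintheorem}

\begin{definition}
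A minimum $x^*\in\cM$ is \emph{connected} if $[N]$ cannot be split into two nonempty sets such that $\langle g_i,g_j\rangle=0$ whenever $i$ and $j$ lie in different sets.
\end{definition}

\begin{maintheorem}\label{thm:SGD}
Assume \ref{H1}--\ref{H3}. For every $x^*\in\cM$:
\begin{enumerate}
\item[(i)] $\lambda(x^*)<0$ implies $x^*\in\supp(X_{\lim}^{\mathrm{SGD}})$;
\item[(ii)] $\lambda(x^*)>0$ implies $x^*\notin\supp(X_{\lim}^{\mathrm{SGD}})$, provided that $x^*$ is connected and every $J_i$ is invertible.
\end{enumerate}
\end{maintheorem}

Chemnitz and Engel state Theorem \ref{thm:SGD} for \emph{regular} minima, which are the connected minima with $\|g_i\|^2\notin\{1/\eta,2/\eta\}$ for all $i$. Since $J_i$ is invertible exactly when $\|g_i\|^2\ne1/\eta$, the statement above contains theirs.

\subsection{Extension to Mini-Batches}

For a batch size $1\le b<N$ and a set $\Xi\subset[N]$ of size $b$, put $\cG_\Xi=\frac1b\sum_{i\in\Xi}\cG_i$ and $J_\Xi=\frac1b\sum_{i\in\Xi}J_i$. Mini-batch SGD applies the maps $\cG_{\Xi_n}$ for independent, uniformly chosen batches $\Xi_n$. Its exponent $\lambda(x^*)$ is given by \eqref{eq:exponents} with $J_{\Xi_n}$ in place of $J_{\xi_n}$. \citet[Section 2.7]{CE} ask how regularity should be adapted to this algorithm. For our proof, connectedness needs no change.

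\begin{maintheorem}\label{thm:batch}
Theorem \ref{thm:SGD} holds for every batch size $1\le b<N$, with \ref{H3} imposed on the maps $\cG_\Xi$ and invertibility in (ii) imposed on the matrices $J_\Xi$.
\end{maintheorem}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Overview}\label{sec:overview}

Section \ref{sec:residual} shows that the residuals follow the linearized dynamics up to a small relative error. Section \ref{sec:stable} deduces part (i) of Theorems \ref{thm:GD} and \ref{thm:SGD}, and Section \ref{sec:gdunstable} proves Theorem \ref{thm:GD}\,(ii). Theorem \ref{thm:SGD}\,(ii) occupies Sections \ref{sec:linear} and \ref{sec:sgdunstable}. Section \ref{sec:batch} supplies the one extra observation needed for mini-batches.

Throughout, \ref{H1}--\ref{H3} hold, $x^*\in\cM$ is fixed, and all balls are centered at $x^*$. For SGD we write
\[
\varphi_n=\cG_{\xi_n}\circ\dots\circ\cG_{\xi_1},\qquad \Psi_n=J_{\xi_n}\cdots J_{\xi_1}|_{\cN},
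\]
with $\varphi_0$ and $\Psi_0$ the identity. Sections \ref{sec:residual} and \ref{sec:stable} also cover GD, for which $\varphi_n=\cG^n$ and $\Psi_n=J^n|_{\cN}$. In both cases $X_n=\varphi_n(X_0)$, and for each $n$ the pair $(\varphi_n,\Psi_n)$ takes finitely many values.

\subsection{The Residual Vector}\label{sec:residual}

By \ref{H1}, the $g_i$ form a basis of $\cN$. So for every $x\in\R^D$ there is a unique $w(x)\in\cN$ with
\[
\langle g_i,w(x)\rangle=r_i(x)\qquad\text{for all } i\in[N].
\]
The map $w$ is $C^1$ and vanishes exactly on $\cM$. Differentiating gives $\langle g_i,w'(x^*)v\rangle=\langle g_i,v\rangle$ for all $v$, so $w'(x^*)$ is the orthogonal projection $\Pi$ onto $\cN$.

\begin{lemma}\label{lem:residual}
For either algorithm and each fixed $n$, as $x\to x^*$,
\begin{equation}\label{eq:residual}
w(\varphi_n(x))=\Psi_nw(x)+o(\|w(x)\|),\qquad \varphi_n(x)-x=O(\|w(x)\|),
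\end{equation}
uniformly in $\xi_1,\dots,\xi_n$.
\end{lemma}

\begin{proof}
Since $\partial_1\ell(z_i+t,z_i)=t+o(t)$ and $\nabla r_i(x)\to g_i$, we have $\nabla\cL_i(x)=r_i(x)(g_i+o(1))$. Inserting $r_i(x)=\langle g_i,w(x)\rangle$ gives
\begin{equation}\label{eq:step}
\cG_i(x)-x=(J_i-I)w(x)+o(\|w(x)\|).
\end{equation}
Integrate $w'$ along the segment from $x$ to $\cG_i(x)$. As $(J_i-I)w(x)\in\cN$, we get
\[
w(\cG_i(x))=w(x)+(\Pi+o(1))(\cG_i(x)-x)=J_iw(x)+o(\|w(x)\|).
\]
Averaging \eqref{eq:step} over $i$ shows that the same computation applies to $\cG$ and $J$. This proves the case $n=1$. For the inductive step, apply that case at the point $\varphi_n(x)$, which tends to $x^*$ and satisfies $w(\varphi_n(x))=O(\|w(x)\|)$. Uniformity holds because there are finitely many choices of $\xi_1,\dots,\xi_n$.
\end{proof}

\subsection{Both Algorithms -- the Stable Case}\label{sec:stable}

A negative exponent makes the residuals summable, and the residuals bound the step lengths.

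\begin{proof}[Proof of Theorems \ref{thm:GD}\,(i) and \ref{thm:SGD}\,(i)]
By \eqref{eq:exponents}, there is a $k\ge1$ with $\EE\log\|\Psi_k\|<0$; for GD take $k=1$. Choose $\delta>0$ with $\EE\log(\|\Psi_k\|+\delta)<0$. By Lemma \ref{lem:residual}, there are $C,R_0>0$ such that, for $\|x-x^*\|<R_0$ and all choices of indices,
\begin{equation}\label{eq:block}
\|w(\varphi_k(x))\|\le(\|\Psi_k\|+\delta)\|w(x)\|,\qquad
\max_{n\le k}\|\varphi_n(x)-x\|\le C\|w(x)\|.
\end{equation}
Let $Y_j$ be the quantity $\|\Psi_k\|+\delta$ formed from steps $(j-1)k+1,\dots,jk$. Put $Z_m=Y_1\cdots Y_m$ and $Z_0=1$. The $Y_j$ are i.i.d.\ with $\EE\log Y_j<0$, so by the strong law $Z_m$ decays exponentially almost surely. Hence $\PP(\sum_mZ_m\le K)>0$ for some $K<\infty$.

Let $0<R<R_0$, and consider the event
\begin{equation}\label{eq:good}
\sum_{m\ge0}Z_m\le K\qquad\text{and}\qquad \|X_0-x^*\|+CK\|w(X_0)\|<R.
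\end{equation}
The second condition asks $X_0$ to lie in an open neighborhood of $x^*$. By \ref{H2} and independence, the event has positive probability. On it, induction on $m$ gives
\[
\|w(X_{mk})\|\le Z_m\|w(X_0)\|,\qquad
\|X_{mk}-X_0\|\le C\|w(X_0)\|\sum_{j<m}Z_j.
\]
Indeed, the second bound and \eqref{eq:good} give $\|X_{mk}-x^*\|<R$, so \eqref{eq:block} applies to the next block and yields both bounds for $m+1$.

Consequently $\max_{n\le k}\|X_{mk+n}-X_{mk}\|\le CZ_m\|w(X_0)\|$, which is summable in $m$. Thus $X_n$ converges. Its limit is a zero of $w$ at distance less than $R$ from $x^*$. Since $R$ can be arbitrarily small, $x^*\in\supp(X_{\lim})$.
\end{proof}

\subsection{Gradient Descent -- the Unstable Case}\label{sec:gdunstable}

If $A\subset\R^D$ is Lebesgue-null, then by \ref{H3} so are its preimages under the countably many finite compositions of update maps. By \ref{H2}, either algorithm therefore satisfies
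\begin{equation}\label{eq:null}
\PP(X_m\in A\text{ for some }m\ge0)=0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:GD}\,(ii)]
Let $\Pi_+$ be the orthogonal projection onto the sum of the eigenspaces of $J$ whose eigenvalues have modulus greater than $1$, and let $\Pi_-=I-\Pi_+$. Since $\mu(x^*)>0$, we have $\Pi_+\ne0$. Choose $\delta>0$ such that all these moduli are at least $1+4\delta$, and a closed ball $B$ on which $\|\cG'-J\|\le\delta$. Put $q(v)=\|\Pi_+v\|-\|\Pi_-v\|$.

For $x,y\in B$ and $v=x-y$, the vector $\cG(x)-\cG(y)$ differs from $Jv$ by at most $\delta\|v\|$. Hence
\[
q(\cG(x)-\cG(y))\ge(1+4\delta)\|\Pi_+v\|-\|\Pi_-v\|-2\delta\big(\|\Pi_+v\|+\|\Pi_-v\|\big)=(1+2\delta)\,q(x-y).
\]
Let $A$ be the closed set of points whose entire forward orbit lies in $B$. Any $x,y\in A$ satisfy $q(x-y)\le0$, since otherwise $q(\cG^n(x)-\cG^n(y))$ would be unbounded. So $A$ meets each line parallel to a fixed nonzero vector in the range of $\Pi_+$ at most once. By Fubini's theorem, $A$ is null.

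If $X_{\lim}$ lies in the interior of $B$, then $X_m\in A$ for some $m$. By \eqref{eq:null}, this has probability zero.
\end{proof}

\subsection{Growth under the Linearization}\label{sec:linear}

In this section and the next, $x^*$ is connected, every $J_i$ is invertible, and $\lambda(x^*)>0$. Fix $\rho$ with $1<\rho<e^{\lambda(x^*)}$.

\begin{lemma}\label{lem:growth}
For every $s\in\cN\setminus\{0\}$, the sequence $\rho^{-n}\|\Psi_ns\|$ is almost surely unbounded.
\end{lemma}

\begin{proof}
For $s\in\cN$, let $f(s)$ be the probability that this sequence is unbounded. Linearity, the triangle inequality and conditioning on $\xi_1$ give, respectively,
\[
f(cs)=f(s)\ \ (c\ne0),\qquad f(s+s')\le f(s)+f(s'),\qquad f(s)=\frac1N\sum_{i=1}^Nf(J_is).
\]
Since $s-J_is=\eta\langle g_i,s\rangle g_i$, it follows that
\begin{equation}\label{eq:spread}
\langle g_i,s\rangle\ne0\quad\Longrightarrow\quad f(g_i)\le f(s)+f(J_is)\le(N+1)f(s).
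\end{equation}

The variables $\frac1n\log\|\Psi_n\|$ are bounded above by a constant and have mean at least $\lambda(x^*)$. By Fatou's lemma, their upper limit has mean at least $\lambda(x^*)>\log\rho$. So $\rho^{-n}\|\Psi_n\|$ is unbounded with positive probability. As the $g_i$ span $\cN$, the set $S=\{i:f(g_i)>0\}$ is nonempty. By \eqref{eq:spread} with $s=g_j$, we have $\langle g_i,g_j\rangle=0$ for $i\in S$ and $j\notin S$, and connectedness forces $S=[N]$. No nonzero $s\in\cN$ is orthogonal to all the $g_i$, so \eqref{eq:spread} now gives
\[
f(s)\ge p:=\frac{\min_if(g_i)}{N+1}>0\qquad\text{for all }s\in\cN\setminus\{0\}.
\]

We finish with the usual zero--one argument. Fix $s\ne0$ and $K\in\mathbb N$. Let $F_n$ be the event that $\rho^{-j}\|\Psi_js\|\le K$ for all $j\le n$, and let $F=\bigcap_nF_n$. Invertibility gives $\Psi_ns\neq0$, so conditioning on $\xi_1,\dots,\xi_n$ yields $\PP(F)\le(1-p)\PP(F_n)$. Letting $n\to\infty$ shows that $\PP(F)=0$. A union over $K$ completes the proof.
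\end{proof}

\subsection{Stochastic Gradient Descent -- the Unstable Case}\label{sec:sgdunstable}

Call $j\ge0$ a \emph{peak} of the trajectory $(\varphi_n(x))_{n\ge0}$ if
\[
\|w(\varphi_{j+m}(x))\|\le\rho^m\|w(\varphi_j(x))\|\qquad\text{for all }m\ge0.
\]
Let $h(x)$ be the probability that $0$ is a peak. Since the indices are i.i.d.,
\begin{equation}\label{eq:markov}
\PP(j\text{ is a peak}\mid\xi_1,\dots,\xi_j)=h(\varphi_j(x)).
\end{equation}
We first show that peaks are unlikely near $x^*$.

\begin{lemma}\label{lem:rare}
We have $h(x)\to0$ as $x\to x^*$ with $x\notin\cM$.
\end{lemma}

\begin{proof}
Otherwise there are points $x_k\to x^*$ outside $\cM$ with $\inf_kh(x_k)>0$. Passing to a subsequence, we may assume that $w(x_k)/\|w(x_k)\|$ converges to a unit vector $s\in\cN$. By Lemma \ref{lem:growth}, for almost every index sequence there is an $n$ with $\|\Psi_ns\|>\rho^n$. For this index sequence and this $n$, Lemma \ref{lem:residual} gives
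\[
\lim_{k\to\infty}\frac{\|w(\varphi_n(x_k))\|}{\|w(x_k)\|}=\|\Psi_ns\|>\rho^n.
\]
So almost surely, for all large $k$, time $0$ is not a peak of the trajectory of $x_k$. Dominated convergence gives $h(x_k)\to0$, a contradiction.
\end{proof}

A trapped trajectory, on the other hand, has many peaks. Comparing the two counts forces escape.

\begin{proposition}\label{prop:escape}
There is an open ball $B$ such that, for every $x\in B\setminus\cM$, the trajectory $(\varphi_n(x))_{n\geq 0}$ almost surely leaves $B$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:residual} and the invertibility of the $J_i$, there are $c\in(0,1)$ and an open ball $B$ with
\begin{equation}\label{eq:lower}
\|w(\cG_i(x))\|\ge c\|w(x)\|\qquad\text{for all }x\in B,\ i\in[N].
\end{equation}
Put $\kappa=\log(\rho/c)>0$, and choose $\varepsilon>0$ with $\kappa\varepsilon<\log\rho$. By Lemma \ref{lem:rare}, we may shrink $B$ so that $h\le\varepsilon$ on $B\setminus\cM$. Let $K<\infty$ be an upper bound for $\log\|w\|$ on $B$.

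Fix $x\in B\setminus\cM$. Let $E_n$ be the event that $\varphi_0(x),\dots,\varphi_n(x)\in B$, and let $E=\bigcap_nE_n$. On $E_j$, \eqref{eq:lower} shows that $\varphi_j(x)\in B\setminus\cM$. Since $E_j$ is determined by $\xi_1,\dots,\xi_j$, \eqref{eq:markov} gives
\begin{equation}\label{eq:few}
\PP(E\cap\{j\text{ is a peak}\})\le\PP(E_j\cap\{j\text{ is a peak}\})\le\varepsilon\,\PP(E_j).
\end{equation}

On $E$, define the real numbers
\[
u_n=\log\|w(\varphi_n(x))\|-n\log\rho,\qquad \bar u_n=\sup_{m\ge n}u_m\le K-n\log\rho.
\]
A time $j$ is a peak exactly when $u_j=\bar u_j$. If $j$ is not a peak, then $\bar u_j=\bar u_{j+1}$. If it is, then $\bar u_j-\bar u_{j+1}\le u_j-u_{j+1}\le\kappa$ by \eqref{eq:lower}. Summing over $j<n$, we find that on $E$
\begin{equation}\label{eq:many}
\kappa\cdot\#\{j<n:j\text{ is a peak}\}\ge\bar u_0-\bar u_n\ge n\log\rho+\log\|w(x)\|-K.
\end{equation}

Integrate \eqref{eq:many} over $E$ and apply \eqref{eq:few}:
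\[
\big(n\log\rho+\log\|w(x)\|-K\big)\,\PP(E)\le\kappa\varepsilon\sum_{j<n}\PP(E_j).
\]
Now divide by $n$ and let $n\to\infty$. Since $\PP(E_j)\to\PP(E)$, we obtain $\PP(E)\log\rho\le\kappa\varepsilon\,\PP(E)$. By the choice of $\varepsilon$, this forces $\PP(E)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SGD}\,(ii)]
Let $B$ be the ball from Proposition \ref{prop:escape}. By \ref{H1}, $\cM$ is a submanifold of positive codimension, hence a null set. So by \eqref{eq:null}, $X_m\notin\cM$ almost surely for each $m$. As $X_m$ is independent of $\xi_{m+1},\xi_{m+2},\dots$, the proposition gives
\[
\PP(X_n\in B\text{ for all }n\ge m)=0.
\]
The event $\{X_{\lim}\in B\cap\cM\}$ is contained in the union of these events over $m$, so it has probability zero.
\end{proof}

\subsection{Mini-Batches}\label{sec:batch}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
Averaging \eqref{eq:step} over a batch proves Lemma \ref{lem:residual} for mini-batch SGD. After that lemma, the proof of Theorem \ref{thm:SGD} uses the particular form of the matrices only in \eqref{eq:spread}, so it suffices to replace this inequality.

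Since $1\le b<N$, any $i\ne j$ can be completed to two batches by the same $b-1$ further indices. The span of the indicator vectors of the batches thus contains all differences $e_i-e_j$ of standard basis vectors. It also contains a vector with nonzero coordinate sum, so it equals $\R^N$. Hence each $g_ig_i^t$ is a linear combination of the matrices $I-J_\Xi=\frac\eta b\sum_{j\in\Xi}g_jg_j^t$. If $\langle g_i,s\rangle\ne0$, then $g_i$ is therefore a linear combination of $s$ and the vectors $J_\Xi s$, and
\[
f(g_i)\le f(s)+\sum_\Xi f(J_\Xi s)=\left(1+\binom Nb\right)f(s).
\]
The rest of the proof applies with this constant in place of $N+1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alves and Ara\'ujo(2003)]{AA}
J.~F. Alves and V.~Ara\'ujo. Random perturbations of nonuniformly expanding maps. \emph{Ast\'erisque}, 286:25--62, 2003.

\bibitem[Barrientos and Malicet(2026)]{BM}
P.~G. Barrientos and D.~Malicet. Limit theorems for random matrix products with a simple top Lyapunov exponent. arXiv:2610.12678, 2026.

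\bibitem[Barrientos et~al.(2026)]{BNM}
P.~G. Barrientos, I.~Nisoli, and D.~Malicet. (co)Quasi-irreducible and (co)expanding random maps. arXiv:2608.18372, 2026.

\bibitem[Baxendale and Stroock(1988)]{BS}
P.~H. Baxendale and D.~W. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probability Theory and Related Fields}, 80:169--215, 1988.

\bibitem[Chemnitz and Engel(2025)]{CE}
D.~Chemnitz and M.~Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. \emph{Journal of Machine Learning Research}, 26(134):1--46, 2025. arXiv:2407.20209.

\bibitem[Chemnitz et~al.(2025)]{CEKK}
D.~Chemnitz, M.~Engel, C.~Kuehn, and S.-V. Kuntz. A dynamical systems perspective on the analysis of neural networks. arXiv:2507.05164, 2025.

\bibitem[Chen et~al.(2025)]{CLL}
Z.~Chen, Y.~Li, and Z.~Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.

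\bibitem[Furstenberg and Kifer(1983)]{FK}
H.~Furstenberg and Y.~Kifer. Random matrix products and measures on projective spaces. \emph{Israel Journal of Mathematics}, 46:12--32, 1983.

\bibitem[Hennion(1984)]{Hennion}
H.~Hennion. Loi des grands nombres et perturbations pour des produits r\'eductibles de matrices al\'eatoires ind\'ependantes. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 67:265--278, 1984.

\bibitem[Jacot et~al.(2018)]{NTK}
A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Katok and Hasselblatt(1995)]{KH}
A.~Katok and B.~Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem[Le~Page(1982)]{LePage}
\'E.~Le~Page. Th\'eor\`emes limites pour les produits de matrices al\'eatoires. In \emph{Probability Measures on Groups}, Lecture Notes in Mathematics 928, pages 258--303. Springer, 1982.

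\bibitem[Lee et~al.(2016)]{Lee}
J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{Conference on Learning Theory}, pages 1246--1257, 2016.

\bibitem[Pliss(1972)]{Pliss}
V.~A. Pliss. On a conjecture of Smale. \emph{Differentsial'nye Uravneniya}, 8:268--282, 1972.

\bibitem[Riesz(1932)]{Riesz}
F.~Riesz. Sur un th\'eor\`eme de maximum de MM.~Hardy et Littlewood. \emph{Journal of the London Mathematical Society}, 7:10--13, 1932.

\bibitem[Wu et~al.(2018)]{WuMaE}
L.~Wu, C.~Ma, and W.~E. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Ziyin et~al.(2023)]{Ziyin}
L.~Ziyin, B.~Li, T.~Galanti, and M.~Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv:2303.13093, 2023.

\end{thebibliography}
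\end{document}
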